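# Random Tie-Breaking Protects Equilibrium Structure: A Dimension-Free Error Bound for All Monotone Games

Claude

*Autonomous unpublished manuscript*

## Abstract

An arbitrarily small payoff error can move the equilibrium set of a zero-sum game by a constant. We prove that a random tie-breaker of rank two removes this obstruction in every game. Give each action an independent logistic bonus of scale $\epsilon$. With probability at least $1-p$, the resulting game has a unique equilibrium, and every matrix at spectral distance $\eta$ has all its equilibria within Euclidean distance $4000\,\eta/(p\epsilon)$ of it. The bound holds for all $\eta$ at once, and the error may depend on the bonuses. Nothing is assumed about the number of actions, the payoffs, or the support.

This follows from a theorem about all monotone equilibrium problems. After a random linear perturbation, every such problem satisfies a global linear error bound whose constant depends only on the noise and the width of the strategy set. The theorem covers sequence-form and nonlinear convex–concave games, and it gives the extragradient method a smoothed linear rate on every Lipschitz monotone problem. It also determines the smoothed error-bound constant of matrix games with $N$ actions under entrywise Gaussian noise: it is $\Theta(\sqrt{N\log N}/\sigma)$. Lower bounds show that no game-independent tie-breaker of the same size, of any rank, does better in order.

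## 1 Introduction

Large zero-sum games are usually solved through an approximation of their payoffs. An accurate approximation gives strategies of small exploitability, but those strategies may be far from equilibrium play.

Anonymous (2027) studies this problem for low-rank compression. That paper shows that no function of the spectral error bounds the Euclidean Hausdorff distance between the two equilibrium sets while vanishing at zero. It also identifies a mechanism: if a perturbation of scale $\epsilon$ selects the equilibrium, an error $\eta$ displaces it by about $\eta/\epsilon$. The proof requires a flat equilibrium face, a margin, and a regular selection game, and the constant depends on the instance.

We ask whether the $\eta/\epsilon$ law holds in every game with one constant. It does, for a tie-breaker drawn without looking at the game. The only property of zero-sum games that the proof uses is monotonicity.

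The paper makes three contributions.

- **A dimension-free error bound.** After a random linear perturbation of any monotone problem, the distance from any point to the solution is at most a constant times its residual. The constant is independent of the operator and depends on the dimension only through the width of the strategy set (Theorem 4.1).
- **Uniform moduli for compression.** In tie-broken games, spectral error $\eta$ moves the equilibrium by $O(\eta/\epsilon)$, and entrywise error $\eta$ moves it by $O(\sqrt{\eta/\epsilon})$ (Theorems 4.2 and 4.3). Both rates are attained (Proposition 4.4).
- **Smoothed analysis beyond matrix games.** The extragradient method converges at an explicit linear rate on every perturbed Lipschitz monotone problem (Corollary 5.1). For matrix games with entrywise noise, we find the exact order of the error-bound constant (Theorem 5.2).

## 2 Related Work

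The closest smoothed analysis is that of Anagnostides & Sandholm (2024). For bounded matrix games with entrywise Gaussian noise, they bound the distance to equilibrium by $\mathrm{poly}(m,n,1/\sigma)$ times the duality gap and deduce linear convergence. Their proof works through the equilibrium support, and they do not optimize the polynomial. We use the residual in place of the gap. This is a weaker kind of error bound, but it suffices for compression and for linear convergence (Tseng, 1995). For it we obtain the optimal order, allow nonlinear problems, and remove the dimension altogether under logistic bonuses. Sankar et al. (2006) and Dunagan et al. (2011) bound smoothed condition numbers of linear systems and linear programs.

Random linear terms also appear in the isolation lemma (Mulmuley et al., 1987), in online optimization (Kalai & Vempala, 2005; Suggala & Netrapalli, 2020), and in perturbed best responses (Dziwoki & Horčík, 2025). In these works the noise acts on one optimizer's problem. Here it acts on an equilibrium, in which the players respond to each other's noise. Entropic regularization also gives stability (Anonymous, 2027, Remark A.2), but the regularized problem is no longer a matrix game.

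Monotone maps are differentiable almost everywhere (Mignot, 1976), so our constant is known to be almost surely finite. Alberti & Ambrosio (1999) bound the variation and Jacobian minors of monotone maps, and Carlier et al. (2024) bound the average oscillation of subdifferentials. Their constants depend on the dimension.

We borrow several tools. The divergence identity in Appendix A.1 is the one behind Korn's inequality. Replacing averages over balls by a semigroup goes back to Stein (see Stein & Strömberg, 1983). Ambrosio et al. (2018) use that idea for dimension-free Lipschitz estimates between two typical points, whereas our second point is arbitrary. Theorem 4.3 adapts the classical contact-set argument of Alexandrov, Bakelman and Pucci (see Caffarelli & Cabré, 1995).

## 3 Problem Setup

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $d_H$ for Euclidean Hausdorff distance.

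**Games.** The row player chooses $x\in X\subseteq[0,1]^m$ to maximize $x^\top My$, and the column player chooses $y\in Y\subseteq[0,1]^n$ to minimize it. The sets $X,Y$ are simplices in a matrix game and realization-plan polytopes in a sequence-form game. The equilibrium set is $\mathrm{NE}(M)$, and
$$\mathrm{Gap}_M(x,y)=\max_{x'\in X}x'^\top My-\min_{y'\in Y}x^\top My'.$$
The *mass* of the game is $R=\max_X\|x\|_1+\max_Y\|y\|_1$. Every matrix game has $R=2$.

**Monotone problems.** Let $K\subset\mathbb R^d$ be nonempty, compact and convex. Let $F:K\to\mathbb R^d$ be continuous and *monotone*, meaning $\langle F(z)-F(z'),z-z'\rangle\ge0$. Its solution set
$$\mathrm{Sol}(F)=\{z\in K:\langle F(z),z'-z\rangle\ge0\text{ for all }z'\in K\}$$
is nonempty (Facchinei & Pang, 2003). A game corresponds to $K=X\times Y$ and $F_M(x,y)=(-My,M^\top x)$. Smooth convex–concave games, zero-sum polymatrix games and quantum zero-sum games are other examples.

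**Definition 3.1 (Error-bound constant).** The *residual* of $z\in K$ is $\mathrm{res}_F(z)=\min\{\|e\|:e\in\mathbb R^d,\ z\in\mathrm{Sol}(F-e)\}$. If $\mathrm{Sol}(F)=\{z^\star\}$, then $\kappa(F)\in[0,\infty]$ is the least constant such that
$$\|z-z^\star\|\le\kappa(F)\,\mathrm{res}_F(z)\qquad\text{for every }z\in K.$$
If the solution is not unique, $\kappa(F)=\infty$.

**Tie-breaking and width.** The noise $\theta\in\mathbb R^d$ has independent coordinates, either all standard logistic or all standard Gaussian. Write their density as $e^{-U}$ and put $\xi(\theta)=(U'(\theta_i))_i$. Here $U'(t)=\tanh(t/2)$ or $U'(t)=t$, so $0\le U''\le1$. The *width* of $K$ is
$$w(K)=\Big(\mathbb E\max_{z\in K}\langle\xi(\theta),z\rangle^2\Big)^{1/2}.$$
For Gaussian noise this is the mean-square Gaussian width. For logistic noise $\|\xi\|_\infty\le1$, so $w(K)\le\max_K\|z\|_1$ in every dimension.

In a game, write $\theta=(g,h)$. Choose vectors $a_X,a_Y$ with $\langle a_X,x\rangle=\langle a_Y,y\rangle=1$ on $X\times Y$. These are the all-ones vectors for simplices and the root indicators in sequence form. The *tie-broken game* is
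$$W=M+\epsilon\,(g\,a_Y^\top-a_Xh^\top).$$
Its payoff is $x^\top My+\epsilon\langle g,x\rangle-\epsilon\langle h,y\rangle$. The operators $F_W$ and $F_M-\epsilon\theta$ differ by vectors orthogonal to $K-K$, so they have the same solutions and residuals.

## 4 Theory

**A Random Tie-Breaker Conditions Every Monotone Problem.** The main theorem places no condition on the operator beyond those of Section 3.

**Theorem 4.1 (Dimension-free error bound).** *For every $K$, every continuous monotone $F$, and all $\epsilon,\lambda>0$,*
$$\mathbb P\big(\kappa(F-\epsilon\theta)>\lambda\big)\le\frac{1400\,w(K)}{\epsilon\lambda}.$$

The proof treats the solution as a monotone function of $\theta$ and has three steps.

First we bound its average derivative. The symmetric part of the Jacobian is controlled by its trace. In a game, however, the inverse of the support matrix sits in the skew part, which the trace does not see. We control that part through the sum of the principal $2\times2$ minors, which is a divergence.

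Second, the error may point in the worst direction, and a union bound over directions would cost the dimension. Monotonicity lets one Gaussian average control the oscillation on a whole Euclidean ball.

Third, a maximal ergodic theorem handles all radii at once. The details are in Appendices A.1–A.3.

**Spectral Error Controls the Tie-Broken Equilibrium Set.** An equilibrium of a compressed matrix has a small residual in the uncompressed one. This gives the modulus that fails without tie-breaking.

**Theorem 4.2 (Uniform spectral modulus).** *Let $M$ be any matrix or sequence-form game, let the noise be logistic, and let $p\in(0,1)$. With probability at least $1-p$, the game $W$ has a unique equilibrium, and every matrix $\widehat W$ satisfies*
$$d_H\big(\mathrm{NE}(W),\mathrm{NE}(\widehat W)\big)\le\frac{1400\,R^{3/2}}{p}\cdot\frac{\|W-\widehat W\|_2}{\epsilon}.$$
*For matrix games, $1400R^{3/2}<4000$.*

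Since $W-M$ has rank at most two, $\sigma_{k+3}(W)\le\sigma_{k+1}(M)$. Truncating the SVD of a tie-broken matrix game at rank $k+2$ therefore moves its equilibrium by at most $4000\,\sigma_{k+1}(M)/(p\epsilon)$, simultaneously for all $k$.

**Entrywise Error Obeys a Square-Root Law.** A shorter argument turns exploitability into distance.

**Theorem 4.3 (Quadratic growth of the gap).** *In the setting of Theorem 4.2, with probability at least $1-p$ the equilibrium $z^\star$ of $W$ satisfies*
$$\mathrm{Gap}_W(z)\ge\frac{p\epsilon}{2R}\|z-z^\star\|^2\qquad\text{for all }z\in X\times Y.$$
*On this event, if $|x^\top(W-\widehat W)y|\le\eta$ on $X\times Y$, then $d_H(\mathrm{NE}(W),\mathrm{NE}(\widehat W))\le\sqrt{4R\eta/(p\epsilon)}$.*

**The Bounds Are Attained.** Tie-breaking has a price in payoff. Logistic noise satisfies $\|\theta\|_\infty\le\log(2d/p)$ with probability at least $1-p$. In a matrix game, a budget $\|W-M\|_{\max}\le\delta$ thus allows $\epsilon\asymp\delta/\log(m+n)$ at constant confidence. The Lipschitz constant in Theorem 4.2 is then $O(\log(m+n)/\delta)$. Part (iii) below shows that this tradeoff is optimal.

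**Proposition 4.4 (Lower bounds).** *Each conclusion holds with probability at least $1/2$. In (i) and (ii) the noise is logistic.*

1. *(i) For every integer $k\ge1$ there is a matrix game for which some $\widehat W$ has spectral error $\epsilon/\sqrt k$, has entrywise error $\epsilon/k$, and moves the equilibrium by at least $1/\sqrt k$ in Euclidean norm and at least $1$ in $\ell_1$.*
2. *(ii) For every even $R\ge4$ there is a sequence-form game of mass $R$ for which a spectral error $O(\epsilon R^{-3/2})$ gives $d_H\ge1$.*
3. *(iii) Let $m\ge4$, and fix any distribution of $m\times1$ matrices $\Delta$ with $\|\Delta\|_{\max}\le\delta$. There is an $M$ such that a spectral error $3\delta/\log(m/2)$ in $M+\Delta$ gives $d_H\ge1$.*

Part (i) matches both the linear law and the square-root law. It also shows that Theorem 4.2 has no dimension-free version for $\ell_1$ distance.

## 5 Method

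**Tie-Break, Compress, and Solve.** Draw the bonuses once, compress $W$ by any rule, and solve the compressed game by any method. No support estimate is needed. On the event of Theorem 4.3, a best-response check on $W$ bounds the distance to equilibrium as well as the exploitability. The pointwise certificate used by Anonymous (2027) then also certifies the location of the equilibrium set.

The same perturbation gives a linear rate to a standard solver. For an $L$-Lipschitz operator $G$, the extragradient method (Korpelevich, 1976) iterates
$$\bar z=\Pi_K\big(z-G(z)/(2L)\big),\qquad z^+=\Pi_K\big(z-G(\bar z)/(2L)\big).$$

**Corollary 5.1 (Smoothed linear convergence).** *Let $F$ be monotone and $L$-Lipschitz. With probability at least $1-p$, for every starting point and every $0<\delta<\operatorname{diam}(K)/2$, the extragradient method on $F-\epsilon\theta$ is within distance $\delta$ of the solution after*
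$$O\Big(\Big(1+\frac{L\,w(K)}{p\epsilon}\Big)^2\log\frac{\operatorname{diam}K}{\delta}\Big)$$
*iterations.*

**Entrywise Noise.** Independent Gaussian noise on the entries contains a Gaussian tie-breaker. That component alone gives the optimal bound.

**Theorem 5.2 (Smoothed constant of matrix games).** *Let $M$ be any $m\times n$ matrix game and put $N=m+n$. Let $W$ be obtained by adding independent $\mathcal N(0,\sigma^2)$ noise to every entry. For an absolute constant $C$,*
$$\mathbb P\big(\kappa(F_W)>\lambda\big)\le\frac{C\sqrt{N\log N}}{\sigma\lambda}.$$
*Conversely, for every $\sigma>0$ and all large $n$, some $n\times2n$ matrix $M$ has $\kappa(F_W)\ge\sqrt{n\log n}/(2\sigma)$ with probability at least $1/2$.*

For comparison, the inverse of a smoothed $n\times n$ matrix has norm $O(\sqrt n/\sigma)$ at constant confidence (Sankar et al., 2006). Selecting among exponentially many supports costs only a factor $\sqrt{\log n}$.

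## References

G. Alberti and L. Ambrosio. A geometrical approach to monotone functions in $\mathbb R^n$. *Mathematische Zeitschrift*, 230, 1999.

L. Ambrosio, E. Bruè, and D. Trevisan. Lusin type approximation of Sobolev by Lipschitz functions, in Gaussian and RCD$(K,\infty)$ spaces. *Advances in Mathematics*, 339, 2018.

I. Anagnostides and T. Sandholm. Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: A smoothed analysis. arXiv:2410.21636, 2024.

Anonymous. When low-rank payoff compression changes equilibrium structure. Under review at ICLR, 2027.

L. Caffarelli and X. Cabré. *Fully Nonlinear Elliptic Equations*. AMS, 1995.

G. Carlier, A. Delalande, and Q. Mérigot. Quantitative stability of the pushforward operation by an optimal transport map. *Foundations of Computational Mathematics*, 2024.

J. Dunagan, D. Spielman, and S.-H. Teng. Smoothed analysis of condition numbers and complexity implications for linear programming. *Mathematical Programming*, 126, 2011.

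A. Dziwoki and R. Horčík. Perturbing best responses in zero-sum games. arXiv:2511.12523, 2025.

F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71, 2005.

G. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody*, 12, 1976.

U. Krengel. *Ergodic Theorems*. De Gruyter, 1985.

F. Mignot. Contrôle dans les inéquations variationelles elliptiques. *Journal of Functional Analysis*, 22, 1976.

K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7, 1987.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 1986.

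A. Sankar, D. Spielman, and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM Journal on Matrix Analysis and Applications*, 28, 2006.

E. Stein and J.-O. Strömberg. Behavior of maximal functions in $\mathbb R^n$ for large $n$. *Arkiv för Matematik*, 21, 1983.

A. Suggala and P. Netrapalli. Online non-convex learning: Following the perturbed leader is optimal. In *ALT*, 2020.

P. Tseng. On linear convergence of iterative methods for the variational inequality problem. *Journal of Computational and Applied Mathematics*, 60, 1995.

## A Proofs

We prove a more general form of Theorem 4.1. Let $Z$ assign a nonempty set $Z(\theta)\subseteq K$ to each $\theta\in\mathbb R^d$, and suppose that
$$\langle\theta-\theta',z-z'\rangle\ge0\qquad\text{for all }z\in Z(\theta),\ z'\in Z(\theta').$$
Replacing the graph of $Z$ by its closure preserves these properties, so we assume it is closed. Define
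$$\mathrm{osc}(\theta,\eta)=\operatorname{diam}\bigcup_{\|e\|\le\eta}Z(\theta+e),\qquad \ell(\theta)=\sup_{\eta>0}\frac{\mathrm{osc}(\theta,\eta)}{\eta}.$$
The function $\mathrm{osc}$ is upper semicontinuous, and the supremum may be taken over rational $\eta$. Hence $\ell$ is measurable.

**Theorem A.1.** $\mathbb P(\ell(\theta)>\lambda)\le1400\,w(K)/\lambda$.

**Notation.** Put $w=w(K)$, $r=\max_K\|z\|$, and $H(\theta)=\max_K|\langle\xi(\theta),z\rangle|$. Then $\mathbb EH^2=w^2$. Since $0\le U''\le1$, the function $H$ is $r$-Lipschitz. The coordinates of $\xi$ are independent and are either uniform on $[-1,1]$ or standard Gaussian. Thus $\mathbb E\langle\xi,z\rangle^2\ge\|z\|^2/3$, which gives
$$r^2\le3w^2.\tag{1}$$

**Smoothing.** Take a Borel selection of $Z$, such as its lexicographic minimum. Convolve it with a smooth probability density supported in the ball of radius $\alpha$. The result $z_\alpha:\mathbb R^d\to K$ is smooth and monotone, and its derivatives of each order are bounded. Averaging the monotonicity inequality over the ball gives
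$$\langle\theta''-\theta',z_\alpha(\theta'')-z'\rangle\ge-2r\alpha\qquad\text{for all }\theta'',\theta'\text{ and }z'\in Z(\theta').\tag{2}$$
Let $J$ be the Jacobian of $z_\alpha$, with symmetric part $S$ and skew part $A$. Monotonicity gives $S\succeq0$, so $\|S\|_F\le\operatorname{tr}S=\operatorname{tr}J$. The function
$$f=\operatorname{tr}J+\|A\|_F$$
therefore dominates both $\operatorname{tr}J$ and $\|J\|_F$.

### A.1 The average derivative

**Lemma A.2.** *We have $\mathbb E\operatorname{tr}J\le w$ and $\mathbb E\|A\|_F^2\le10w^2$. In particular, $\mathbb Ef\le4.2\,w$.*

*Proof.* Write $z=z_\alpha$ and $q=\langle\xi,z\rangle$, so $|q|\le H$. Integration by parts gives
$$\mathbb E\operatorname{div}V=\mathbb E\langle\xi,V\rangle\tag{3}$$
for every locally Lipschitz field $V$ that grows at most polynomially together with its derivative. Taking $V=z$ gives $\mathbb E\operatorname{tr}J=\mathbb Eq\le w$.

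Next take $V=(\operatorname{tr}J)z-Jz$. The second derivatives of $z$ cancel in its divergence, leaving
$$\operatorname{div}V=(\operatorname{tr}J)^2-\operatorname{tr}(J^2)=(\operatorname{tr}S)^2-\|S\|_F^2+\|A\|_F^2\ge\|A\|_F^2.$$
By (3),
$$\mathbb E\|A\|_F^2\le\mathbb E[q\operatorname{tr}J]-\mathbb E\langle\xi,Jz\rangle.$$
Applying (3) to the field $qz$ gives
$$\mathbb Eq^2=\mathbb E[q\operatorname{tr}J]+\mathbb E\langle\xi,Jz\rangle+\mathbb E\sum_iU''(\theta_i)z_i^2.$$
Eliminating $\mathbb E\langle\xi,Jz\rangle$ yields
$$\mathbb E\|A\|_F^2\le2\,\mathbb E[q\operatorname{tr}J]-\mathbb Eq^2+r^2.$$
Finally, $\operatorname{tr}J\ge0$, so (3) for the field $Hz$ gives
$$\mathbb E[q\operatorname{tr}J]\le\mathbb E[H\operatorname{tr}J]=\mathbb E[Hq]-\mathbb E\langle\nabla H,z\rangle\le\mathbb E[Hq]+r^2.$$
Since $2Hq-q^2\le H^2$, we obtain $\mathbb E\|A\|_F^2\le w^2+3r^2$. Now apply (1). ∎

### A.2 From a Gaussian average to every direction

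In this subsection $\theta$ is fixed, and expectations are over a standard Gaussian vector $\zeta\in\mathbb R^d$.

**Lemma A.3.** *Let $s\ge4\eta>0$. Let $\Phi(\zeta)=(\Phi_i(\zeta_i))_i$, where each $\Phi_i$ is $C^1$ with $0\le\Phi_i'\le s$. Put*
$$b=\Phi(\zeta)-\theta-s\zeta,\qquad\beta=\max_{z,z'\in K}\langle b,z-z'\rangle.$$
*Then*
$$\mathrm{osc}(\theta,\eta)\le26\,s\,\mathbb Ef(\Phi(\zeta))+\frac{13}{s}\big(\mathbb E\beta+2r\alpha\big).$$

*Proof.* Put $Q=z_\alpha(\Phi(\zeta))$, $\bar Q=\mathbb EQ$, and $\bar f=\mathbb Ef(\Phi(\zeta))$. The Jacobian of $Q$ in $\zeta$ is $J\operatorname{diag}(\Phi_i')$, and the diagonal of $J$ is nonnegative. Hence
$$0\le\operatorname{div}Q\le sf(\Phi(\zeta)),\qquad\|\nabla Q\|_F\le sf(\Phi(\zeta)).$$
The Gaussian inequality of Pisier (1986) states that $\mathbb E\|Q-\bar Q\|\le\frac\pi2\mathbb E\|\nabla Q(\zeta)\zeta'\|$, where $\zeta'$ is an independent copy of $\zeta$. It follows by differentiating along $\zeta\sin t+\zeta'\cos t$. Therefore
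$$\nu:=\mathbb E\|Q-\bar Q\|\le\tfrac\pi2s\bar f.$$

Fix any $e$ with $\|e\|\le\eta$ and any $z'\in Z(\theta+e)$. Write $z'-\bar Q=Du$ with $D\ge0$ and $\|u\|=1$. Inequality (2) says that $\langle s\zeta+b-e,Q-z'\rangle\ge-2r\alpha$. Rearranging and using $\eta\le s/4$ gives
$$D\langle\zeta,u\rangle\le\langle\zeta,Q-\bar Q\rangle+\tfrac14\big(\|Q-\bar Q\|+D\big)+\frac{\beta+2r\alpha}{s}.\tag{4}$$

Let $\psi$ be the standard normal distribution function, evaluated at $\langle\zeta,u\rangle$. It satisfies
$$0\le\psi\le1,\qquad0\le\psi'\le0.4,\qquad\mathbb E\psi=\tfrac12,\qquad\mathbb E[\psi\langle\zeta,u\rangle]=\tfrac1{2\sqrt\pi}.$$
Gaussian integration by parts gives
$$\mathbb E[\psi\langle\zeta,Q-\bar Q\rangle]=\mathbb E[\psi\operatorname{div}Q]+\mathbb E[\psi'\langle u,Q-\bar Q\rangle]\le s\bar f+0.4\,\nu.$$
Multiply (4) by $\psi$ and take expectations:
$$\Big(\frac1{2\sqrt\pi}-\frac18\Big)D\le s\bar f+0.65\,\nu+\frac{\mathbb E\beta+2r\alpha}{s}.$$
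The coefficient on the left exceeds $0.157$, and $1+0.65\pi/2<2.03$. Thus
$$D\le13s\bar f+6.5\,(\mathbb E\beta+2r\alpha)/s.$$
The center $\bar Q$ does not depend on $e$ or $z'$, so the diameter is at most twice this bound. ∎

### A.3 Proofs of Theorems A.1, 4.1 and 4.2

Let $\mu$ be the law of the noise, and let $B$ be a standard Brownian motion in $\mathbb R^d$. Consider the Langevin diffusion
$$\Theta_t=\theta-\int_0^t\xi(\Theta_v)\,dv+\sqrt2B_t.$$
The drift is smooth and Lipschitz, so the equation has a unique solution for every continuous path $B$. Its semigroup $P_tG(\theta)=\mathbb E_BG(\Theta_t)$ preserves $\mu$.

For continuous $G\ge0$ of at most linear growth, Hopf's maximal ergodic theorem gives
$$\mu\{G^*>\lambda\}\le\frac1\lambda\int G\,d\mu,\qquad\text{where }G^*=\sup_{T>0}\frac1T\int_0^TP_tG\,dt.\tag{5}$$
The discrete-time inequality holds for every Markov operator preserving $\mu$ (Krengel, 1985, Chapter 1). Riemann sums and Fatou's lemma give (5).

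*Proof of Theorem A.1.* Fix $\theta$ and $t>0$, and put $s=\sqrt{2t}$. On $[0,t]$ write
$$B_v=\frac v{\sqrt t}\,\zeta+B_v^\circ,$$
where $\zeta=B_t/\sqrt t$ is standard Gaussian and independent of the Brownian bridge $B^\circ$.

Condition on the bridge and set $\Phi(\zeta)=\Theta_t$. The coordinates evolve separately, so $\Phi_i$ depends only on $\zeta_i$. The derivative $\rho_v=\partial\Theta_{v,i}/\partial\zeta_i$ solves
$$\dot\rho_v=-U''(\Theta_{v,i})\rho_v+\sqrt{2/t},\qquad\rho_0=0.$$
Since $U''\ge0$, we have $0\le\rho_t\le s$. Moreover $b=-\int_0^t\xi(\Theta_v)\,dv$, so $\beta\le2\int_0^tH(\Theta_v)\,dv$.

Apply Lemma A.3 and average over the bridge. Whenever $s\ge4\eta$,
$$\mathrm{osc}(\theta,\eta)\le26\,s\,P_tf(\theta)+\frac{26}{s}\Big(\int_0^tP_vH(\theta)\,dv+r\alpha\Big).$$
Put $T=16\eta^2$ and average over $t\in[T/2,T]$, where $4\eta\le s\le\sqrt{32}\,\eta$. With $G_\alpha=295f+104H$, this gives
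$$\frac{\mathrm{osc}(\theta,\eta)}{\eta}\le\frac1T\int_0^TP_tG_\alpha(\theta)\,dt+\frac{7r\alpha}{\eta^2}\le G_\alpha^*(\theta)+\frac{7r\alpha}{\eta^2}.$$
Let $\alpha\to0$ along a fixed sequence, and then take the supremum over $\eta$. We obtain $\ell(\theta)\le\liminf_\alpha G_\alpha^*(\theta)$ for every $\theta$.

By Lemma A.2, $\int G_\alpha\,d\mu\le(295\cdot4.2+104)w<1400w$. Fatou's lemma and (5) now give
$$\mu\{\ell>\lambda\}\le\liminf_\alpha\mu\{G_\alpha^*>\lambda\}\le1400w/\lambda.\qquad∎$$

*Proof of Theorem 4.1.* Put $Z(\theta)=\mathrm{Sol}(F-\epsilon\theta)$. Adding the variational inequalities for $z\in Z(\theta)$ and $z'\in Z(\theta')$ gives
$$\epsilon\langle\theta-\theta',z-z'\rangle\ge\langle F(z)-F(z'),z-z'\rangle\ge0,$$
so Theorem A.1 applies. If $\ell(\theta)<\infty$, then $Z(\theta)$ is a single point $z^\star$. A point $z\in\mathrm{Sol}(F-\epsilon\theta-e)$ lies in $Z(\theta+e/\epsilon)$, so $\|z-z^\star\|\le\ell(\theta)\|e\|/\epsilon$. Hence $\kappa(F-\epsilon\theta)\le\ell(\theta)/\epsilon$. ∎

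*Proof of Theorem 4.2.* Since $w(X\times Y)\le R$, Theorem 4.1 gives $\kappa(F_W)\le1400R/(p\epsilon)$ with probability at least $1-p$. Let $E=\widehat W-W$ and $\hat z=(\hat x,\hat y)\in\mathrm{NE}(\widehat W)$. Then $\hat z\in\mathrm{Sol}(F_W-e)$ for the vector $e=(E\hat y,-E^\top\hat x)$. The coordinates of $\hat z$ lie in $[0,1]$, so
$$\mathrm{res}_{F_W}(\hat z)\le\|E\|_2\|\hat z\|\le\sqrt R\,\|E\|_2.$$
Because $\mathrm{NE}(W)$ is a single point, the resulting bound on $\|\hat z-z^\star\|$ is a bound on the Hausdorff distance. ∎

### A.4 Proof of Theorem 4.3

Put $\tau=p/R$ and $R_X=\max_X\|x\|_1$. Condition on $h$ and define
$$c(x)=\min_{y\in Y}\big(x^\top My/\epsilon-\langle h,y\rangle\big).$$
The strategy $x$ guarantees $\epsilon(c(x)+\langle g,x\rangle)$ in $W$.

Let $\Gamma$ be the set of points $u+\tau x$, where $u\in\mathbb R^m$ and $x$ maximizes $c(x)+\langle u,x\rangle+\frac\tau2\|x\|^2$ over $X$. The set $\Gamma$ is closed. If $g=u+\tau x\in\Gamma$, expanding the square in the optimality inequality gives
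$$c(x)+\langle g,x\rangle\ge c(x')+\langle g,x'\rangle+\tfrac\tau2\|x'-x\|^2\qquad\text{for all }x'\in X.\tag{6}$$

For two such pairs $(u,x)$ and $(u',x')$, adding their optimality inequalities gives $\langle u-u',x-x'\rangle\ge0$. Hence $\|u-u'\|\le\|g-g'\|$, so $g\mapsto u(g)$ is a well-defined 1-Lipschitz map from $\Gamma$ onto $\mathbb R^m$.

Let $\varphi$ be the density of $g$. Its logarithm is 1-Lipschitz in $\ell_1$. Since a 1-Lipschitz map does not increase volume,
$$1=\int\varphi(u)\,du\le\int_\Gamma\varphi(u(g))\,dg\le e^{\tau R_X}\,\mathbb P(g\in\Gamma).$$
So (6) fails with probability at most $\tau R_X$. The same argument applies to the column player, and both bounds hold with probability at least $1-\tau R=1-p$.

The gap is the sum of the two players' shortfalls from the value, which proves the first claim. The second follows because $\mathrm{Gap}_W\le2\eta$ on $\mathrm{NE}(\widehat W)$. ∎

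### A.5 Proof of Proposition 4.4

Large payoffs can enforce linear constraints on a strategy.

**Lemma A.4.** *Let $X_0=\{x\in\Delta_m:Cx\ge0\}$ be nonempty. Fix matrices $B_0,B_1$, and consider the matrix game*
$$\big[\,B_0\ \big|\ B_1+\Lambda C^\top+\sqrt\Lambda\,\mathbf 1\mathbf 1^\top\big].$$
*As $\Lambda\to\infty$, every limit point of its equilibria has no mass on the second block of columns, and is an equilibrium of $B_0$ with the row player restricted to $X_0$.*

*Proof.* Let $v_0$ be the restricted value, and let $(x_\Lambda,y_\Lambda)$ be an equilibrium of value $v_\Lambda$. Against $X_0$, the second block pays at least $\sqrt\Lambda-O(1)$. Thus $v_0\le v_\Lambda\le\|B_0\|_{\max}$ for large $\Lambda$.

Optimality gives $Cx_\Lambda\ge-O(\Lambda^{-1/2})\mathbf 1$ and $B_0^\top x_\Lambda\ge v_\Lambda\mathbf 1$. So limit points of $x_\Lambda$ are optimal in $X_0$, and $v_\Lambda\to v_0$. Every $x\in X_0$ earns at most $v_\Lambda$ against $y_\Lambda$. Hence the mass of $y_\Lambda$ on the second block vanishes, and its limit points concede at most $v_0$. ∎

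We also use a fact about independent continuous samples. Given that the second largest equals $s$, the excess of the largest over $s$ is distributed as the excess of one sample conditioned to exceed $s$.

*Part (i).* Take $Nk$ rows, split into $N$ blocks of size $k$, and one zero column. Append columns as in Lemma A.4 to force $x$ to be constant on each block. After tie-breaking, the limiting optimal strategy is uniform on the block with the largest sum of bonuses.

A sum of $k$ logistic variables is log-concave, and its moment generating function is finite exactly on $(-1,1)$. Its hazard rate therefore increases to $1$. As $N\to\infty$, the probability that the two largest block sums differ by less than $1$ tends to $1-1/e>0.6$.

On that event, add $\epsilon/k$ to the $k$ entries of the first column in the second-best block. This change has the stated norms and makes that block optimal. The limiting strategy moves by $\sqrt{2/k}$ in Euclidean norm and by $2$ in $\ell_1$. The convergence in Lemma A.4 holds for each realization of the noise, so it suffices to fix $N$ large and then $\Lambda$ large.

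*Part (ii).* Chance announces one of $N=R/2-1$ situations. In each, the row player has two actions and the column player has one. Take $M=0$. The only column plan is $\mathbf 1\in\mathbb R^{N+1}$.

With probability at least $1/2$, the two row bonuses in some situation differ by less than $t=O(\epsilon/N)$. Add $t/(N+1)$ to every entry in the row of the inferior action. This has spectral norm $t/\sqrt{N+1}$ and switches the action, moving the plan by $\sqrt2$.

*Part (iii).* Put $a=\log(m/2)/(2\delta)$, and let $aM_i$ be independent standard Gumbel variables. Given $\Delta$, set $\pi_i=e^{a\Delta_i}/\sum_je^{a\Delta_j}$. Then $\pi_i\le e^{2a\delta}/m=1/2$. By the Gumbel-max formula, the largest entry of $M+\Delta$ exceeds all others by at least $t$ with probability
$$\sum_i\frac{\pi_i}{\pi_i+(1-\pi_i)e^{at}}\le2e^{-at}.$$
For $t=3\delta/\log(m/2)$ this is $2e^{-3/2}<1/2$. By averaging, the same bound holds over $\Delta$ for some fixed $M$. On the complementary event, adding $t$ to the second-largest entry gives $d_H\ge\sqrt2$. ∎

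### A.6 Proofs of Corollary 5.1 and Theorem 5.2

*Proof of Corollary 5.1.* Put $G=F-\epsilon\theta$ and $\kappa=\kappa(G)$. At step size $1/(2L)$, the standard extragradient inequality (Facchinei & Pang, 2003, Section 12.1) reads
$$\|z^+-z^\star\|^2\le\|z-z^\star\|^2-\tfrac34\|z-\bar z\|^2.$$
The projection defining $\bar z$ shows that $\bar z\in\mathrm{Sol}(G-e)$ for $e=G(\bar z)-G(z)+2L(z-\bar z)$. Thus $\mathrm{res}_G(\bar z)\le3L\|z-\bar z\|$, and so $\|z-z^\star\|\le(1+3\kappa L)\|z-\bar z\|$. Each iteration multiplies the squared distance by at most $1-\frac34(1+3\kappa L)^{-2}$. Now apply Theorem 4.1. ∎

*Proof of Theorem 5.2.* The linear map $\mathcal L(g,h)=g\mathbf 1^\top-\mathbf 1h^\top$ satisfies
$$\|\mathcal L(g,h)\|_F\le\sqrt n\,\|g\|+\sqrt m\,\|h\|\le\sqrt N\,\|(g,h)\|.$$
Hence $I-\mathcal L\mathcal L^*/N$ is positive semidefinite. The entrywise noise therefore has the law of $E_0+(\sigma/\sqrt N)\mathcal L\theta$, where $\theta$ is standard Gaussian and $E_0$ is an independent Gaussian matrix. Condition on $E_0$ and apply Theorem 4.1 to $M+E_0$ with $\epsilon=\sigma/\sqrt N$. The width is at most $2(\mathbb E\|\theta\|_\infty^2)^{1/2}=O(\sqrt{\log N})$, which proves the upper bound.

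For the lower bound, start with the $n\times n$ zero matrix. Append $n$ columns as in Lemma A.4 with $C=I-\mathbf 1\mathbf 1^\top/n$, so that $X_0$ contains only the uniform strategy. In the limit, the column player picks the original column with the smallest average. These averages are independent $\mathcal N(0,\sigma^2/n)$ variables.

The second largest of $n$ standard Gaussians exceeds $\sqrt{\log n}$ with probability tending to one, and the Gaussian hazard rate at $s$ is at least $s$. So the two smallest averages differ by less than $t=2\sigma/\sqrt{n\log n}$ with probability at least $1-e^{-2}-o(1)$.

On that event, subtract $t$ from every entry of the second-best column. An equilibrium of the modified game has residual at most $t$ in $W$. By Lemma A.4, its distance from the equilibrium of $W$ tends to $\sqrt2$ as $\Lambda\to\infty$. For large $\Lambda$, we get $\kappa(F_W)\ge1/t$ with probability at least $1/2$. ∎

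## Conclusion

One random bonus per action makes the equilibrium of any zero-sum game Lipschitz in the spectral error, at the rate $\eta/\epsilon$. The same mechanism conditions every monotone problem on a compact convex set.

The guarantees concern the tie-broken game. In a matrix game with logistic bonuses, its equilibrium has exploitability $O(\epsilon\log((m+n)/p))$ in the original game, but it need not be close to the original equilibrium set. The results do not cover noise confined to the leaf payoffs of a game tree, and the numerical constants have not been optimized.
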